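# Discrete Two Player All-Pay Auction with Unevenly Spaced Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two completely informed players compete in an all-pay auction with fair tie-breaking. They choose bids from a common discrete set that contains zero and is otherwise arbitrary. We characterise all Nash equilibria, for every such set and all valuations, by folding the real line at the admissible bids. We determine which sets give, for all valuations, exactly the same payoffs, expected bids and winning probabilities as the non-negative integers. The sparsest is $\{0,1,3,7,15,\dots\}$. For valuations at most $V$, the best set of $n$ bids reproduces the payoffs of the continuous auction with worst-case error exactly $V/2^n$, against $V/(2n)$ for the best evenly spaced set. If the positive bids form a Poisson process of rate $\lambda\to\infty$ and the valuations are fixed and distinct, the error in the stronger player's payoff is of order $\lambda^{-2}$ and has a Laplace limit law.

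## 1 Introduction

In an all-pay auction every participant pays for her effort and the highest effort takes the prize. It is a standard model of lobbying, patent races and other contests. With two completely informed players, valuations $v_1\ge v_2$ and continuous effort, the equilibrium payoffs are $v_1-v_2$ and $0$ [2, 9]. Dziubiński and Jahn [7] found all equilibria when effort is an integer, and their payoffs depend on parity. For example, if $v_2>2$ is not an even integer and $v_1$ is large enough, the stronger player obtains $v_1$ minus the odd integer nearest to $v_2$.

The integers are both discrete and evenly spaced, and the second property is easily lost. If $k$ units of effort cost $c(k)$, the players in effect choose from the *menu* $\{c(0),c(1),\dots\}$. Which effects of discreteness are really effects of even spacing? What replaces odd and even numbers on an uneven menu? Where should a given number of effort levels be placed to bring payoffs closest to the continuous ones?

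We answer these questions for two players with fair tie-breaking and a common menu $0=x_0<x_1<\cdots$. Folding the real line at the levels, from the highest to the lowest, defines a zigzag function whose peaks and valleys take over the roles of odd and even numbers. The folding yields all equilibria for all valuations. It also shows that the gaps in a menu are a poor guide to the accuracy of the continuous model.

- A menu gives the same payoffs, expected efforts and winning probabilities as the integers, for all valuations, if and only if it is an infinite set of integers with $x_{k+1}\le 2x_k+1$.
- For valuations at most $V$, the least worst-case payoff error of a menu with $n$ levels is $V/2^n$. Evenly spaced menus attain only $V/(2n)$.
- For fixed distinct valuations, a Poisson menu with mean gap $1/\lambda$ has payoff error of order $\lambda^{-2}$. For equal valuations the order is $\lambda^{-1}$.

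The closest work is [7], which rests on the solution of the integer General Lotto game by Hart [8] and Dziubiński [6]. Evenly spaced bids were considered earlier in [4, 5]. Our proofs do not use these results. A single fold is already visible in the work of Che and Gale [3]: with continuous bids capped at $m\in(v_2/2,v_2)$, the players mix up to $2m-v_2$, place atoms at $m$, and obtain the uncapped payoffs. Our construction can be read as an iteration of that reflection. For General Lotto games on arbitrary finite sets, [1] gives a polynomial time algorithm. General effort sets in contests with a smooth success function are studied in [10], and the accuracy of continuous models of private value auctions in [13]. We know of no earlier characterisation for all-pay auctions on arbitrary menus.

Section 2 describes the game, Section 3 states and discusses the results, and Section 4 concludes. The theorems are proved in the Appendix.

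## 2 The model

A *menu* is a finite or unbounded set $S=\{x_0<x_1<\cdots\}$ with $x_0=0$. Its elements are called *levels*. If $S$ has a largest level $x_N$, we put $x_{N+1}=\infty$, and "for large $k$" means "for $k=N$".

Players $1$ and $2$ value a prize at $v_1,v_2>0$. Their strategies are independent $S$-valued random variables $X_1,X_2$, and the payoff of player $i$ is
$$P^i(X_1,X_2)=v_i\mathbf P(X_i>X_{-i})+\frac{v_i}{2}\mathbf P(X_i=X_{-i})-\mathbf E(X_i).$$
Levels above $v_i$ are strictly dominated by $0$. Hence Nash equilibria exist, have finite supports, and give payoffs $u_i\in[0,v_i]$. The *outcome* of an equilibrium consists of the payoffs, the expected efforts and the winning probabilities.

The two functions $P^i/v_i+\mathbf E(X_{-i})/v_{-i}$ induce the original best responses and add up to $1$. The game is therefore strategically zero-sum [12], and its set of equilibria is convex.

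Our benchmark is the continuous auction. For $v_1\ge v_2$ its payoffs are $v_1-v_2$ and $0$, and its expected efforts are $v_2/2$ and $v_2^2/(2v_1)$ [2, 9].

## 3 The analysis

Given finitely supported strategies and numbers $u_1,u_2$, let $a_{-1}=-u_1$, $b_{-1}=-u_2$ and, for $k\ge0$,
$$a_k=v_1\mathbf P(X_2\le x_k)-u_1,\qquad b_k=v_2\mathbf P(X_1\le x_k)-u_2. \tag{1}$$
For large $k$ these sequences equal $a=v_1-u_1$ and $b=v_2-u_2$. The *fold* at $x_k$ is the map $\rho_k(t)=\min(t,2x_k-t)$.

**Proposition 1.** *The profile $(X_1,X_2)$ is an equilibrium with payoffs $(u_1,u_2)$ if and only if one of the following holds at each level $x_k$:*

- (F) *$x_k$ is not strictly between $a_k$ and $b_k$, and $a_{k-1}=\rho_k(a_k)$, $b_{k-1}=\rho_k(b_k)$;*
- (S1) *$a_{k-1}=a_k=x_k$ and $b_{k-1}<\rho_k(b_k)$;*
- (S2) *$b_{k-1}=b_k=x_k$ and $a_{k-1}<\rho_k(a_k)$.*

*In particular, $a_k,b_k\le x_{k+1}$ in every equilibrium.*

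*Proof.* Level $x_k$ gives player 1 the payoff $u_1+(a_{k-1}+a_k)/2-x_k$, and she uses it exactly when $b_k>b_{k-1}$. The equilibrium conditions are therefore
$$(a_{k-1}+a_k)/2\le x_k,\quad\text{with equality if } b_k>b_{k-1},$$
and the same with the two sequences exchanged.

If neither sequence increases at $k$, then $a_k,b_k\le x_k$ and (F) holds. If both increase, both inequalities are equalities, $a_k,b_k>x_k$, and (F) holds. If only the second increases, then $a_{k-1}=a_k=x_k$ and $b_{k-1}\le\rho_k(b_k)$, which is (F) or (S1). The remaining case is symmetric.

Conversely, each alternative implies both inequalities. In (F), $b_k>b_{k-1}$ means $b_k>x_k$, so $a_k\ge x_k$ and the required equality holds. The same is true with the sequences exchanged. In (S1) and (S2) the only required equality is part of the statement. ∎

We now introduce the objects from which equilibria are built. For $k\ge-1$ let $R_k=\rho_{k+1}\circ\rho_{k+2}\circ\cdots$, where an empty composition is the identity. Only finitely many folds move any given point. The *folding function* of the menu is $f=-R_{-1}$. Equivalently,
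$$f(t)=-t\ \text{ for } t\le0,\qquad f(t)=f(2x_k-t)\ \text{ for } x_k\le t\le x_{k+1}. \tag{2}$$
It is continuous, non-negative and piecewise affine with slopes $\pm1$. Its turning points are *peaks* (local maxima) and *valleys* (local minima). The maximal closed intervals on which it is affine are *pieces*. For the integer menu and $t\geq 0$, $f(t)$ is the distance from $t$ to the nearest even integer.

Fix a piece $C$. As we check in the Appendix, $C_k=R_k(C)$ is an interval on which $f$ is affine, and for $k\ge0$ it lies on one side of $x_k$. Let $\varphi_k$ be the affine function on $\mathbb R$ that agrees with $f$ on $C_k$. The *mark* of level $x_k$ is $h_k=\varphi_k(x_k)$. Each level is either a *ceiling*, meaning $h_k\ge\sup f(C)$, or a *floor*, meaning $h_k\le\min f(C)$. Level $0$ is a floor with mark $0$.

Take an interval $J=[\beta,\alpha]\subseteq f(C)$, possibly a single point. A ceiling is *active* when its mark equals $\alpha$, and a floor is active when its mark equals $\beta$. If no level is active, the interval stays as it is. Otherwise it grows continuously by the following rule.

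> While the lowest active level is a ceiling, $\beta$ decreases. While it is a floor, $\alpha$ increases.

The lowest active level can only be replaced by a lower one, so the growth has finitely many phases. The intervals met on the way, including $J$, are the *expansions* of $J$.

To describe strategies we also record the levels at which growth takes place. A *chain* from $J$ to $J_{-1}$ is a sequence of intervals $J_k=[\beta_k,\alpha_k]$, $k\ge-1$, equal to $J$ for large $k$, such that:

- if $x_k$ is a ceiling, then $\alpha_{k-1}=\alpha_k\le h_k$ and $\beta_{k-1}\le\beta_k$, with $\beta_{k-1}<\beta_k$ only if $\alpha_k=h_k$;
- if $x_k$ is a floor, then $\beta_{k-1}=\beta_k\ge h_k$ and $\alpha_{k-1}\ge\alpha_k$, with $\alpha_{k-1}>\alpha_k$ only if $\beta_k=h_k$.

**Theorem 1.** *Take any menu, valuations $v_1,v_2>0$ and numbers $u_1\ge u_2$. Let $a=v_1-u_1$ and $b=v_2-u_2$.*

(i) *The pair $(u_1,u_2)$ is a pair of equilibrium payoffs if and only if $a$ and $b$ lie in a common piece, $f(b)\le f(a)$, and $[u_2,u_1]$ is an expansion of $[f(b),f(a)]$ for that piece.*

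(ii) *In that case, the equilibria with these payoffs are exactly the profiles given by (1) with $a_k=\varphi_k^{-1}(\alpha_k)$ and $b_k=\varphi_k^{-1}(\beta_k)$, where $([\beta_k,\alpha_k])_k$ is a chain from $[f(b),f(a)]$ to $[u_2,u_1]$.*

(iii) *In each of them*
$$\mathbf E(X_1)=\frac{v_2}{2}-u_2+\frac{Q_1}{2v_2},\qquad \mathbf E(X_2)=\frac{v_1}{2}-u_1+\frac{Q_2}{2v_1},$$
*where $Q_1$ and $Q_2$ are the total increases of $(\alpha-\beta)^2$ during this expansion while $\beta$ moves and while $\alpha$ moves, respectively.*

If $a=b$ is a turning point, either adjacent piece may be used. By point (i), every equilibrium with $u_1\ge u_2$ satisfies
$$u_2\le f(b)\le f(a)\le u_1,\qquad |a-b|=f(a)-f(b). \tag{3}$$
Since $v_1-v_2=(u_1-u_2)+(a-b)$, it follows that
$$0\le v_1-v_2\le2(u_1-u_2). \tag{4}$$
By symmetry, a player with a strictly higher valuation always has a strictly higher payoff. The assumption $u_1\ge u_2$ only fixes the names of the players.

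As an example, take $S=\{0,6,8,9\}$ and $C=[8,9]$, so that $f(C)=[4,5]$. The marks are $0,6,4,5$, with floors and ceilings alternating. For $a=9$ and $b=8.5$, the interval $[4.5,5]$ grows to $[4,5]$, then to $[4,6]$, then to $[0,6]$, after which $\alpha$ increases without bound. It passes through $[2,6]$, so $(6,2)$ is a pair of equilibrium payoffs for the valuations $(15,10.5)$.

When the valuations are equal or far enough apart, payoffs can be read from $f$ alone. If $t$ is not a valley, let $p(t)$ be the peak reached by moving uphill from $t$, with $p(t)=t$ at a peak. Let
$$\Delta(v)=\max\{x_{k+1}-2x_k: x_k\le v/2\}.$$

**Theorem 2.** *The following hold for every menu.*

(i) *If $v_1=v_2=v$, the equilibrium payoffs are exactly the pairs $(f(a),f(b))$ with $a+f(a)=b+f(b)=v$.*

(ii) *Suppose that $v_1>v_2+2\Delta(v_2)$. Then $u_2=0$ in every equilibrium. If $v_2$ is not a valley, then $u_1=v_1-p(v_2)$. If $v_2$ is a valley with neighbouring peaks $p^-<p^+$, the equilibrium payoffs of player 1 form the interval $[v_1-p^+,v_1-p^-]$.*

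On the integer menu $p(v_2)=2\lceil v_2/2\rceil-1$. This recovers the payoff formula of [7] quoted in the Introduction, and the valleys account for the continuum of payoffs found there at even valuations. The next theorem shows how little of the integer menu is needed to produce these effects.

**Theorem 3.** *For a menu $S$ the following are equivalent.*

(a) *For all $v_1,v_2>0$, the menus $S$ and $\mathbb Z_{\ge0}$ have the same set of equilibrium outcomes.*

(b) *For all $v_1=v_2>0$, they have the same set of equilibrium payoffs.*

(c) *$S$ is an infinite set of integers and $x_{k+1}\le2x_k+1$ for all $k$.*

Condition (c) holds for the triangular numbers, for the powers of two with $0$ added, and for the primes with $0$ and $1$ added. It fails for the squares. The sparsest menu satisfying it is $\{0,1,3,7,\dots\}$.

On that menu, with $v_1=10$ and $v_2=5$, it is an equilibrium for player 1 to choose $1$ and $3$ with probabilities $1/5$ and $4/5$, and for player 2 to choose $0$ and $3$ with probabilities $3/5$ and $2/5$. The payoffs $(5,0)$ and the expected efforts $(13/5,6/5)$ are those of the integer auction, although the strategies are different.

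### 3.1 Comparison with the continuous auction

For $V>0$ let $\operatorname{err}_V(S)$ be the supremum of $|u_i-\max(v_i-v_{-i},0)|$ over both players, all valuations in $(0,V]$, and all equilibria on $S$.

**Theorem 4.** *Let $V>0$.*

(i) *For every menu,*
$$\operatorname{err}_V(S)=\max_k\ \min\left(x_{k+1}-2x_k,\ \frac V2-x_k\right).$$
*For valuations in $(0,V]$, each equilibrium expected effort is within $3\operatorname{err}_V(S)$ of its continuous counterpart.*

(ii) *The minimum of $\operatorname{err}_V$ over menus with $n$ levels is $V/2^n$. It is attained only by $x_k=(2^k-1)V/2^n$, $0\le k<n$.*

(iii) *The minimum over evenly spaced menus with $n\ge2$ levels is $V/(2n)$.*

Thus ten well placed levels match the payoff accuracy of 512 evenly spaced ones. The theorem concerns payoffs and expected efforts. The distributions of effort need not be close to the continuous ones.

**Random menus.** Let $S_\lambda$ consist of $0$ and the points of a Poisson process of rate $\lambda$ on $(0,\infty)$. Both players see the menu before they play.

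**Theorem 5.** *Fix the valuations and let the menu be $S_\lambda$.*

(i) *Suppose that $v_1>v_2$. With probability at least $1-2e^{-\lambda(v_1-v_2)/2}$, equilibrium payoffs are unique and $u_2=0$. As $\lambda\to\infty$, whichever equilibrium is selected,*
$$\frac{\lambda^2v_2}{2}\bigl(u_1-(v_1-v_2)\bigr)$$
*converges in distribution to the Laplace law with density $e^{-|z|}/2$.*

(ii) *Suppose that $v_1=v_2=v$. Almost surely, equilibrium payoffs are unique and equal for the two players. The common payoff is distributed as $\min(Z,v/2)$, where $Z$ is exponential with rate $\lambda$.*

For distinct valuations and the even menu with gap $1/\lambda$, the error in $u_1$ keeps oscillating between $-1/\lambda$ and $1/\lambda$ as $\lambda$ grows. A random menu of the same density has a typical error of smaller order. On an even menu the folds place creases on top of one another, while on a random menu they create new ones, so the peaks lie much closer together than the levels. In the limit, discreteness is equally likely to help and to harm the stronger player. Point (ii) shows that the gain in accuracy requires distinct valuations.

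## 4 Conclusions

We solved the two player all-pay auction with complete information and fair tie-breaking on an arbitrary common menu. The parity effects of the integer auction are a special case of the alternation of peaks and valleys of the folding function. The integer outcomes survive on exponentially sparse menus, and for bounded valuations the best menu with $n$ levels approximates the continuous payoffs with exponentially small error. The reflections arise because a tie is worth half of a win against a single opponent. Biased tie-breaking and larger numbers of players are not covered by our arguments.

## Appendix: Proofs

We start with properties of the folding function. The map $R_k$ takes values in $(-\infty,x_{k+1}]$ and is the identity there. Since $R_{-1}=\rho_0\circ\cdots\circ\rho_k\circ R_k$, this gives
$$f\circ R_k=f,\qquad f\circ\rho_k=f\ \text{ on }(-\infty,x_{k+1}]. \tag{5}$$
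Also $f(t)\le t$ for $t\ge0$. By (2), $f$ is symmetric about $x_k$ near $x_k$, so every level is a turning point.

A point $t$ is a turning point if and only if $R_k(t)=x_k$ for some $k\ge0$. Indeed, if $R_k(t)=x_k$, then $t$ is a local extremum of $f=f\circ R_k$, by continuity of $R_k$. Otherwise each $\rho_k$ is affine near $R_k(t)$, so $f$ is affine near $t$.

Let $C$ be a piece. By the last paragraph and downward induction, $R_k$ is an affine isometry on $C$, and for $k\ge0$ the interval $C_k$ lies in a closed half-line $H_k$ with endpoint $x_k$. By (5), $f$ is affine on $C_k$ and $f(C_k)=f(C)$. The fold $\rho_k$ maps $H_k$ affinely onto $(-\infty,x_k]$, and
$$\varphi_k=\varphi_{k-1}\circ\rho_k\quad\text{on }H_k, \tag{6}$$
because both sides are affine and agree on $C_k$. Hence $\varphi_{k-1}(x_k)=h_k$, and
$$\varphi_k(H_k)=\varphi_{k-1}\bigl((-\infty,x_k]\bigr)=\begin{cases}(-\infty,h_k]&\text{if $x_k$ is a ceiling,}\\ [h_k,\infty)&\text{if $x_k$ is a floor.}\end{cases} \tag{7}$$
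In particular, $\varphi_{k-1}$ is increasing for a ceiling and decreasing for a floor. Since $\varphi_{-1}(t)=-t$, we have $h_0=0$. Finally, a finite endpoint $t$ of $C$ satisfies $R_k(t)=x_k$ for some $k$, so $f(t)$ is a mark.

### Equilibria, chains and expansions

Given an equilibrium, let $I_k$ be the closed interval with endpoints $a_k$ and $b_k$.

**Lemma 1.** *In an equilibrium with $u_1\ge u_2$, the function $f$ is affine on each $I_k$ and $f(b_k)\le f(a_k)$. The intervals $J_k=[f(b_k),f(a_k)]$ satisfy $J_k\subseteq J_{k-1}$.*

*Proof.* For $k=-1$ we have $I_{-1}=[-u_1,-u_2]\subset(-\infty,0]$ and $J_{-1}=[u_2,u_1]$. Let $k\ge0$. In each case of Proposition 1, $\rho_k$ is affine on $I_k$ and the sequence
$$a_{k-1},\ \rho_k(a_k),\ \rho_k(b_k),\ b_{k-1}$$
is monotone. Since $I_k\subset(-\infty,x_{k+1}]$, (5) gives $f=f\circ\rho_k$ on $I_k$. The claims for $k$ now follow from those for $k-1$. ∎

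**Lemma 2.** *In an equilibrium with $u_1\ge u_2$, some piece contains $a$ and $b$. For any such piece, $\varphi_k=f$ on $I_k$ and $(J_k)$ is a chain.*

*Proof.* Such a piece $C$ exists by Lemma 1 applied to large $k$. We claim that, for each $k$, either $I_k$ is a single point of $C_k$ or $I_k\cap C_k$ has non-empty interior. This holds for large $k$, where $I_k\subseteq C=C_k$.

The second alternative passes from $k$ to $k-1$, because $\rho_k(I_k\cap C_k)\subseteq I_{k-1}\cap C_{k-1}$. The first passes to $k-1$ in case (F). If the first holds together with (S1) or (S2), the single point is $x_k$. Then $I_{k-1}$ and $C_{k-1}$ are non-degenerate intervals with right endpoint $x_k$, so the second alternative holds for $k-1$. This proves the claim.

As $f$ is affine on $I_k$, the claim gives $\varphi_k=f$ on $I_k$. For $k\geq0$ it also gives $I_k\subseteq H_k$, because $x_k$ is not interior to $I_k$.

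Write $J_k=[\beta_k,\alpha_k]$ and let $x_k$ be a ceiling. By (7), both $J_k$ and $J_{k-1}$ lie in $(-\infty,h_k]$. In case (F), $J_{k-1}=J_k$ by (5). In the other cases $x_k\in I_k$, so $h_k\in J_k\subseteq J_{k-1}$ and $\alpha_{k-1}=\alpha_k=h_k$. Thus the chain condition holds at ceilings. The argument for floors is symmetric. ∎

**Lemma 3.** *Suppose that $a=v_1-u_1$ and $b=v_2-u_2$ lie in a piece and that $([\beta_k,\alpha_k])_k$ is a chain from $[f(b),f(a)]$ to $[u_2,u_1]$. Then $a_k=\varphi_k^{-1}(\alpha_k)$ and $b_k=\varphi_k^{-1}(\beta_k)$ define, through (1), an equilibrium with payoffs $(u_1,u_2)$.*

*Proof.* By (7), $a_k,b_k\in H_k$, so $x_k$ is not strictly between them. By (6),
$$\rho_k(a_k)=\varphi_{k-1}^{-1}(\alpha_k),\qquad \rho_k(b_k)=\varphi_{k-1}^{-1}(\beta_k).$$
If $J_{k-1}=J_k$, this is (F). If $\beta_{k-1}<\beta_k$, then $x_k$ is a ceiling, $\varphi_{k-1}$ is increasing and $\alpha_{k-1}=\alpha_k=h_k$, which gives (S1). If $\alpha_{k-1}>\alpha_k$, then $x_k$ is a floor, $\varphi_{k-1}$ is decreasing and $\beta_{k-1}=\beta_k=h_k$, which gives (S2).

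In particular, both sequences are non-decreasing. They start at $-u_1$ and $-u_2$ and equal $a$ and $b$ for large $k$. So (1) defines finitely supported probability distributions, and Proposition 1 applies. ∎

**Lemma 4.** *Fix a piece $C$ and an interval $J\subseteq f(C)$. Every step of a chain from $J$ follows the growth rule, and every expansion of $J$ is reached by a chain.*

*Proof.* Suppose that a chain has $\beta_{k-1}<\beta_k$, and take $\beta\in(\beta_{k-1},\beta_k]$. The ceiling $x_k$ is active for $[\beta,\alpha_k]$. No floor $x_j$ with $j<k$ is active, because $h_j\le\beta_j\le\beta_{k-1}<\beta$. So the lowest active level is a ceiling, and the rule carries $J_k$ to $J_{k-1}$. The case $\alpha_{k-1}>\alpha_k$ is symmetric.

Conversely, suppose that an expansion is reached in phases whose lowest active levels have indices $k_1>\dots>k_r$. The last phase may be incomplete. Perform phase $i$ in the step from $J_{k_i}$ to $J_{k_i-1}$, and change nothing in the other steps. Then $J_j$ results from the phases with $k_i>j$. Level $x_j$ is inactive before the end of any such phase, so no endpoint passes $h_j$. Hence $\alpha_j\le h_j$ for ceilings and $\beta_j\ge h_j$ for floors. The other chain conditions hold by construction. ∎

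### Proofs of Theorems 1, 2 and 3

*Proof of Theorem 1.* Points (i) and (ii) follow from Lemmas 1–4. For point (iii), use the identity
$$2x_k(b_k-b_{k-1})=b_k^2-b_{k-1}^2+\left[(b_{k-1}-x_k)^2-(b_k-x_k)^2\right].$$
The bracket vanishes in cases (F) and (S2). Case (S1) is the case in which $\beta$ moves, and there the bracket equals $(\alpha_{k-1}-\beta_{k-1})^2-(\alpha_k-\beta_k)^2$. Summing over $k$ and using Lemma 4,
$$2v_2\mathbf E(X_1)=b^2-u_2^2+Q_1=v_2^2-2v_2u_2+Q_1.$$
The same computation with $(a_k)$ gives $\mathbf E(X_2)$. ∎

*Proof of Theorem 2.* **Point (i).** By symmetry assume $u_1\ge u_2$. Then $u_1-u_2=b-a$, so (3) forces $u_1=f(a)$ and $u_2=f(b)$.

Conversely, the function $\psi(t)=t+f(t)$ is continuous and has slopes $0$ and $2$. So the solutions of $\psi(t)=v$ form a single point or a piece. Any two solutions therefore lie in a common piece, and Theorem 1 applies with the trivial expansion.

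**Point (ii).** We have $u_1>u_2$. Suppose that $u_2>0$, and let $x_k$ be the lowest level used by either player. A player using it alone would lose for sure and earn at most $0$, so both use it. Hence $a_k=2x_k+u_1$ and $b_k=2x_k+u_2$. From $b_k\le v_2$ we get $x_k\le v_2/2$. From $a_k\le x_{k+1}$ we then get $u_1\le\Delta(v_2)$. By (4), $v_1-v_2\le2\Delta(v_2)$, a contradiction. Thus $u_2=0$ and $b=v_2$.

Since $\Delta(v_2)$ is finite, either the menu is infinite, or $v_2<2x_N$ and $2x_N$ is a valley by (2). So the pieces containing $v_2$ are bounded, and the peaks in the statement exist.

Suppose that $v_2$ is not a valley, and let $C$ be a piece containing $a$ and $v_2$. Then $f(v_2)>\min f(C)\ge0=u_2$. So the interval $[f(v_2),f(a)]$ must grow, although no floor is active for it. Hence a ceiling is active, $a$ is the peak of $C$, and $a=p(v_2)$.

If $v_2$ is a valley, Theorem 1 gives $a\in[p^-,p^+]$. For $v_2'$ near $v_2$ we have $\Delta(v_2')\le\Delta(v_2)$, so the hypothesis also holds for $v_2'$. Let $v_2'$ tend to $v_2$ from either side and pass to convergent subsequences of equilibria. The limits are equilibria with $a=p^-$ and $a=p^+$. The set of equilibria is convex and payoffs are continuous on it, so all intermediate values occur. ∎

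*Proof of Theorem 3.* Let $g(t)$ be the distance from $t$ to $2\mathbb Z$. It is symmetric about every integer.

Assume (c). We have $f=g$ on $[-1,0]$. If $f=g$ on $[-1,x_k]$ and $t\in[x_k,x_{k+1}]$, then $2x_k-t\in[-1,x_k]$, so $f(t)=g(2x_k-t)=g(t)$. Thus all menus satisfying (c), including $\mathbb Z_{\ge0}$, have the same folding function.

The piece $(-\infty,0]$ cannot occur in Theorem 1, since it would give $v_2=b+u_2\le b+f(b)=0$. Every other piece has $f(C)=[0,1]$. For such a piece, ceilings have marks at least $1$, and one of them has mark $1$. Floors have marks at most $0$, and level $0$ has mark $0$. The growth rule therefore reads as follows:

- if $\beta=0$, then $\alpha$ increases;
- if $\beta>0$ and $\alpha=1$, then $\beta$ decreases;
- otherwise nothing moves.

This rule does not depend on the menu. By Theorem 1, neither do the payoffs and the corresponding expected efforts. The winning probability of player $i$ is $(u_i+\mathbf E(X_i))/v_i$. This proves (a), which clearly implies (b).

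Assume (b). By Theorem 2(i), the pairs $(v-u_1,u_1)$ arising from all common valuations $v>0$ form the graph of $f$ on $(0,\infty)$. Hence $f=g$ there. Levels are turning points, so they are integers. If $x_{k+1}>2x_k+1$, including the case $x_{k+1}=\infty$, then (2) gives $f(t)=t-2x_k>1$ on $(2x_k+1,x_{k+1})$. This contradicts $g\le1$ and proves (c). ∎

### Proof of Theorem 4

**Point (i).** Let $\varepsilon$ be the maximum in the statement. It is positive, as the term $k=0$ shows. Take $k$ attaining it and let $v_1=v_2=2(x_k+\varepsilon)\le V$. If both players choose $x_k$, each gets $\varepsilon$. A lower level yields at most $0$, and a higher one yields at most $2x_k+2\varepsilon-x_{k+1}\le\varepsilon$. This is an equilibrium, so $\operatorname{err}_V(S)\ge\varepsilon$.

For the reverse inequality we first show that
$$t\ge0\ \text{ and }\ t+f(t)\le V\quad\Longrightarrow\quad f(t)\le\varepsilon. \tag{8}$$
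If $f(t)>0$, choose $k\ge0$ with $R_{k-1}(t)<0\le R_k(t)$, and let $r=R_k(t)$. Then $R_{k-1}(t)=2x_k-r$, so $f(t)=r-2x_k$. The bound $r\le x_{k+1}$ gives $f(t)\le x_{k+1}-2x_k$. The bound $r\le t\le V-f(t)$ gives $f(t)\le V/2-x_k$. This proves (8).

Take an equilibrium with valuations in $(0,V]$, labelled so that $u_1\ge u_2$ and hence $v_1\ge v_2$. We have $a\ge0$ and $a+f(a)\le a+u_1\le V$, so $f(a)\le\varepsilon$. By (3), $0\le u_2\le\varepsilon$ and
$$|u_1-(v_1-v_2)|=|u_2+b-a|\le u_2+f(a)-f(b)\le\varepsilon.$$

We turn to efforts. In case (S1) we have $a_k=x_k\ge0$ and $a_k+f(a_k)\le a+u_1\le V$, so $\alpha_k\le\varepsilon$ by (8). Since $\beta_{k-1}\ge u_2\ge0$, this step contributes at most $2\varepsilon(\beta_k-\beta_{k-1})$ to $Q_1$. Hence $0\le Q_1\le2\varepsilon f(b)\le2\varepsilon v_2$, and Theorem 1(iii) gives $|\mathbf E(X_1)-v_2/2|\le\varepsilon$.

Let $w$ be the winning probability of player 1. Then $v_1w=u_1+\mathbf E(X_1)$ is within $2\varepsilon$ of $v_1-v_2/2$. Therefore $\mathbf E(X_2)=v_2(1-w)-u_2$ is within $3\varepsilon$ of $v_2^2/(2v_1)$.

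**Point (ii).** Let $S$ have $n$ levels and error $\varepsilon$. Since $x_n=\infty$, point (i) gives $x_{n-1}\ge V/2-\varepsilon$. Let $k$ be the least index with $x_k\ge V/2-\varepsilon$. For $j<k$, point (i) gives $x_{j+1}\le2x_j+\varepsilon$. Hence
$$V/2\le x_k+\varepsilon\le2^k\varepsilon\le2^{n-1}\varepsilon.$$
Thus $\varepsilon\ge V/2^n$. Equality forces $k=n-1$ and $x_{j+1}=2x_j+\varepsilon$ for all $j<k$, which is the stated menu. By point (i), that menu has error $V/2^n$.

**Point (iii).** For the menu with $n$ levels and gap $\theta$, point (i) gives the error
$$\max\bigl(\min(\theta,V/2),\ V/2-(n-1)\theta\bigr).$$
Its minimum is $V/(2n)$, attained at $\theta=V/(2n)$. ∎

### Proof of Theorem 5

We use the following case of the multivariate Mecke formula [11, Chapter 4]. Suppose that each $z$ in a measurable set $D\subseteq(0,\infty)^m$ is assigned, measurably, a set $B(z)\subseteq(0,\infty)$ of length $L$ containing no coordinate of $z$. Then the expected number of tuples $z\in D$ of distinct Poisson points for which $B(z)$ contains no Poisson point is $\lambda^me^{-\lambda L}\operatorname{vol}(D)$.

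Let $\pi_m(\mu)=e^{-\mu}\mu^m/m!$. For $y,s>0$ and $m\ge0$ put
$$G_m(y,s)=e^{-\lambda(m+1)s}\,\pi_m\bigl(\lambda(y-ms)/2\bigr)$$
if $ms<y$, and $G_m(y,s)=0$ otherwise.

**Lemma 5.** *Let $f$ be the folding function of $S_\lambda$ and fix $y>0$.*

(i) *For $s>0$, the probability that $f$ is increasing on $[y,y+s]$ is the sum of $G_m(y,s)$ over even $m$. The probability that it is decreasing there is the sum over odd $m$.*

(ii) *Almost surely, $y$ is not a turning point.*

(iii) *For $0<r<y$, $\mathbf P(f(y)>r)=\mathbf P(f(y)\ge r)=e^{-\lambda r}$.*

*Proof.* Put $y_0=y$. As long as $y_j\ge0$, let $z_j$ be the largest level not exceeding $y_j$, and put
$$d_j=y_j-z_j,\qquad y_{j+1}=y_j-2d_j-s.$$
If $(y_j,y_j+s)$ contains a level, $f$ is not affine on it. Otherwise, by (2), $f$ on $[y_j,y_j+s]$ is the mirror image of $f$ on $[y_{j+1},y_{j+1}+s]$.

Hence $f$ is affine on $[y,y+s]$ if and only if, for some $m$, we have $y_m\ge0$, no interval $(y_j,y_j+s)$ with $j\le m$ contains a level, and $y_{m+1}+s\le0$. The last inequality means $z_m\le y_m/2$. The number $m$ is unique, and the slope of $f$ is $(-1)^m$.

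For given $m$, this event says that there is a tuple of Poisson points $z_0>\dots>z_{m-1}$, necessarily unique, with two properties. First, all $d_j\ge0$ and
$$y_m=y-ms-2\sum_{j<m}d_j\ge0.$$
Second, there is no Poisson point in the disjoint intervals $(z_j,y_j+s)$, $j<m$, and $(y_m/2,y_m+s)$. Their total length is
$$\sum_{j<m}d_j+\frac{y_m}{2}+(m+1)s=\frac{y-ms}{2}+(m+1)s.$$
The change of variables from $(z_j)$ to $(d_j)$ is triangular with determinant $\pm1$. So the admissible tuples have volume $((y-ms)/2)^m/m!$ if $ms<y$, and volume $0$ otherwise. By the Mecke formula the event has probability $G_m(y,s)$. This proves (i).

For $s<y$, the probability that $f$ is affine on $[y-s,y+s]$ is $\sum_mG_m(y-s,2s)$. By Fatou's lemma, its lower limit as $s\to0$ is at least $\sum_m\pi_m(\lambda y/2)=1$. This proves (ii).

For (iii), run the same procedure with $s=0$. By (ii), almost surely no $y_j$ is a level. The levels $z_j$ then decrease strictly, and the procedure ends with $f(y)=y_m-2z_m$ for some $m$. This exceeds $r$ exactly when $y_m>r$ and $[(y_m-r)/2,y_m]$ contains no level. The intervals required to be empty now have total length $(y+r)/2$, and the constraint on the tuple is $\sum_{j<m}d_j<(y-r)/2$. Therefore
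$$\mathbf P(f(y)>r)=e^{-\lambda(y+r)/2}\sum_{m\ge0}\frac{(\lambda(y-r)/2)^m}{m!}=e^{-\lambda r}.$$
Continuity in $r$ gives the same value for $\mathbf P(f(y)\ge r)$. ∎

*Proof of Theorem 5.* **Point (i).** The gaps between levels are independent and exponential with rate $\lambda$, so $\mathbf E(e^{-\lambda x_k})=2^{-k}$. For $s>0$,
$$\mathbf P(\Delta(v_2)\ge s)\le\sum_{k\ge0}\mathbf P(x_{k+1}-x_k\ge x_k+s)=2e^{-\lambda s}.$$
Take $s=(v_1-v_2)/2$. By Theorem 2(ii) and Lemma 5(ii), with at least the stated probability every equilibrium has
$$u_2=0,\qquad u_1-(v_1-v_2)=-\delta,\qquad\text{where }\delta=p(v_2)-v_2.$$

It remains to find the limit law of $\delta$. Let $\mu=\lambda v_2/2$, fix $\tau>0$, and now put $s=\tau/(\lambda\mu)$, with $\lambda$ so large that $s<v_2$. We have $\delta\ge s$ exactly when $f$ is increasing on $[v_2,v_2+s]$. We have $\delta\le-s$ exactly when $f$ is decreasing on $[v_2-s,v_2]$.

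For $y\in\{v_2,v_2-s\}$ and $ms<y$, put $\eta=\mu-\lambda(y-ms)/2$. Then $0\le\eta\le\lambda(m+1)s/2$, and
$$\frac{G_m(y,s)}{\pi_m(\mu)}=e^{-\lambda(m+1)s}\,e^{\eta}\left(1-\frac\eta\mu\right)^m\le1.$$
Uniformly over $|m-\mu|\le\mu^{2/3}$, we have $\lambda(m+1)s\to\tau$ and $\eta$ stays bounded, so the ratio tends to $e^{-\tau}$. A Poisson variable with mean $\mu$ lies in this range with probability tending to $1$, and it is even with probability $(1+e^{-2\mu})/2$. Lemma 5(i) now gives
$$\mathbf P(\lambda\mu\delta\ge\tau)\to\tfrac12e^{-\tau},\qquad \mathbf P(\lambda\mu\delta\le-\tau)\to\tfrac12e^{-\tau}.$$
Since $\lambda\mu=\lambda^2v_2/2$ and the Laplace law is symmetric, point (i) follows.

**Point (ii).** By Theorem 2(i), the equilibrium payoffs of either player are the numbers $v-t$ with $\psi(t)=v$. The function $\psi$ is continuous and non-decreasing, and $t\le\psi(t)\le2t$ for $t\ge0$. So these payoffs form an interval $[u^-,u^+]\subseteq[0,v/2]$, and for $0<r<v/2$,
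$$u^->r\iff f(v-r)>r,\qquad u^+\ge r\iff f(v-r)\ge r.$$
By Lemma 5(iii), both events have probability $e^{-\lambda r}$. Hence $u^-$ and $u^+$ are both distributed as $\min(Z,v/2)$. As $u^-\le u^+$, they are equal almost surely. ∎
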